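# Long and Faithful Plateaus in Attractor Networks with Synaptic Depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term depression (STD) allows a continuous attractor neural network (CANN) to hold a stimulus for a while and then fall silent. In the Gaussian network of Fung, Wong, Wang and Wu, this plateau appears near marginal stability and lasts about as long as the recovery time $\tau_d$. We ask how far it can be improved within the same equations. We consider interactions $\exp(-|x|^\nu)$ on the line with small $\nu$, depression that acts gradually compared with the signaling time $\tau_s$, and a bump started on fresh synapses. For every $\tau_d$, we prove that suitable depression gives a plateau that lasts a time of order $\tau_s/\nu$, keeps its position against weak distractors, and ends by itself. The inhibition may lie anywhere in a fixed compact range of subcritical values. If that range is wide enough, no choice of gradual depression guarantees a longer lifetime, up to a constant factor. For plateaus much longer than $\tau_d$, we obtain the limiting phase boundary and lifetime explicitly.

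## 1 Introduction

A circuit that stores a continuous feature in its activity has two tasks. It must keep the stored value in place, and it must eventually stop firing. CANNs perform the first task with a family of localized bumps, one for each value of the feature [1]. These bumps are attractors, so the second task calls for an additional mechanism.

Fung, Wong, Wang and Wu [2, 3] proposed STD [4] as this mechanism. Using simulations and a Gaussian approximation, they found that a marginally unstable bump lingers for a time of order $\tau_d$ before it collapses. They also found that depression pushes a bump away from the synapses it has used, as was seen in [5]. The two effects compete, since a bump that has moved no longer represents the stimulus.

Can depression end a long memory without displacing it? Later studies have treated parts of this question. Mi et al. [6] obtained graded lifetimes from a marginally unstable state by combining depression with facilitation. Seeholzer et al. [7] and Cihak and Kilpatrick [8] calculated how short-term plasticity changes the wandering of persistent bumps. Palmer et al. [9] stabilized persistent bumps by letting resources diffuse through astrocytes. We know of no earlier result that gives shut-off, positional accuracy and an arbitrarily long lifetime together, with depression alone and over a fixed range of inhibition.

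In this study we obtain all three by changing only the shape of the excitatory interaction. When its tail is heavy, the width of the bump becomes a slow variable. The bump then responds to depression by spreading. A wider bump recruits more global inhibition, which finally extinguishes it. The accumulated depression needed for this is bounded, so positional errors grow by only a bounded factor. We also prove a matching limit on the lifetime within this family of interactions. All results concern the full nonlinear equations.

Several ingredients are borrowed. The limiting bumps are the conformal extremals of the Hardy–Littlewood–Sobolev inequality, due to Lieb [10], and the associated spectrum is classical [11]. Related integral flows are studied in [12]. The idea that a perturbation of a conformal problem exerts a force along dilations goes back to obstructions of Kazdan–Warner type [13]. Projection onto neutral modes is standard for CANNs [7, 14], and Carroll et al. [15] used the amplitude as a second neutral variable. Our contribution is the shut-off mechanism and the bounds on its performance.

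## 2 The Model

We use the equations of [2] on the real line. Time is measured in units of $\tau_s$, and the neural density is absorbed into the other parameters:

$$\partial_t u=-u+J*(pr)+I,\qquad r=\frac{u^2}{1+k\int u^2dx},\tag{1}$$

$$\partial_t p=\frac{1-p}{\tau_d}-\beta pr.\tag{2}$$

Here $u$ is the synaptic input, $r$ the firing rate, $p\in[0,1]$ the available fraction of resources, and $I$ the external input.

Let $X=L^2\cap L^\infty$, with norm $\|f\|=\|f\|_2+\|f\|_\infty$. For interactions we use the norm $[J]=\|J1_{|x|\le1}\|_1+\|J1_{|x|>1}\|_2$. Young's inequality gives

$$\|J*(qf_1f_2)\|\le[J]\,\|q\|_\infty\|f_1\|\|f_2\|.\tag{3}$$

The equations are therefore locally Lipschitz on $X\times L^\infty$. For $J\in X$ their solutions are global, since $\|r\|_1\le1/k$.

Define

$$U(x)=(1+x^2)^{-1/3},\qquad N=\int U^2dx=B(\tfrac12,\tfrac16),\qquad W(x)=\frac{|x|^{-2/3}}N.\tag{4}$$

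Our interactions are

$$J_\nu(x)=\frac{a^{-2/3}}N\exp\left[-\frac2{3\nu}\left(|x/a|^\nu-1\right)\right],\tag{5}$$

where the numerical constant $a$ is fixed by

$$\iint U(x)^2\,W(x-x')\,U(x')^2\,\ln\frac{|x-x'|}a\,dx\,dx'=0.\tag{6}$$

These constants only set the units. Any positive multiple of $\exp(-|x/a'|^\nu)$ takes the form (5) after rescaling $x,u,k,\beta$. Each $J_\nu$ is bounded, positive, integrable and decreasing in $|x|$. We have $J_\nu\le W$, and $J_\nu\to W$ as $\nu\to0$.

### 2.1 Dynamics of the Limiting Network without Depression

We first take $J=W$, $p=1$ and $I=0$. For $\zeta=(\ell,z)$, let

$$U_\zeta(x)=e^{-\ell/3}U\big(e^{-\ell}(x-z)\big).$$

This is a bump of position $z$ and width $e^\ell$. Substitute $x-z=e^\ell\tan(\theta/2)$, and put $s(\theta)=|\sin(\theta/2)|^{-2/3}$. Then $U_\zeta^3dx=d\theta/2$ and $|x-x'|^{-2/3}=U_\zeta(x)U_\zeta(x')s(\theta-\theta')$. Hence

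$$W*(U_\zeta^2\chi)=\frac{U_\zeta}{2N}\int_{-\pi}^{\pi}s(\theta-\theta')\chi(\theta')\,d\theta'.$$

Let $s_n=\int_0^{2\pi}s(\theta)\cos n\theta\,d\theta$. Then $s_0=2N$. Integrating the derivative of $\sin^{1/3}(\theta/2)\cos((n+\frac12)\theta)$ over $[0,2\pi]$ gives $(n+\frac23)s_{n+1}=(n+\frac13)s_n$.

It follows that $W*U_\zeta^2=U_\zeta$. The linearization $L_\zeta f=2W*(U_\zeta f)$ is symmetric for the product $\langle f_1,f_2\rangle=\int f_1f_2U_\zeta\,dx$. Its eigenfunctions $U_\zeta\cos n\theta$ and $U_\zeta\sin n\theta$ are complete for this product, with decreasing eigenvalues

$$2s_n/s_0=2,\ 1,\ \tfrac45,\ \tfrac7{10},\ \dots\tag{7}$$

The eigenvalue 2 belongs to the height mode $e_0=U_\zeta$. The eigenvalue 1 belongs to the width and position modes

$$e_\ell=\partial_\ell U_\zeta=-\tfrac13U_\zeta\cos\theta,\qquad e_z=\partial_zU_\zeta=\tfrac13e^{-\ell}U_\zeta\sin\theta.\tag{8}$$

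The excitation thus has no preferred width. The inhibition does depend on the width, because $\int U_\zeta^2dx=Ne^{\ell/3}$. Set $\bar k=4k\int U^2dx$. Then $u=A(t)U_\zeta$ is a solution when

$$\frac{\dot A}A=G(A,\kappa)-1,\qquad G(A,\kappa)=\frac A{1+\kappa A^2/4},\qquad\kappa=\bar ke^{\ell/3}.\tag{9}$$

For $\kappa<1$ the steady heights are $A_\pm=2(1\pm\sqrt{1-\kappa})/\kappa$. They satisfy $A_-<2<A_+$, and $A_+$ is stable. For $\kappa>1$ the bump decays, since $G\le\kappa^{-1/2}$.

### 2.2 The Memory Task

A brief stimulus leaves the network in the state

$$u(x,0)=2U(x),\qquad p(x,0)=1.$$

We use this initial condition throughout. A *distractor of size* $\delta$ is any input, piecewise continuous in time, with $\int_0^\infty\|I\|\,dt\le\delta$. The stored position $Z(t)$ is the median of $r(\cdot,t)$.

The *lifetime* $T$ is the first time at which $\|u\|\le\vartheta:=1/(4[W])$. If $\delta\le\vartheta$, Eq. (3) shows that afterwards $\|u\|\le2\vartheta$ and $\frac d{dt}\|u\|\le-\frac12\|u\|+\|I\|$. So a finite lifetime means convergence to silence.

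The plateau is *$(\delta,\eta)$-faithful* if, for every distractor of size $\delta$, we have $T<\infty$ and $|Z(t)|\le\eta$ on $[0,T]$.

For the Gaussian network of [2] we use the same definitions, with $W=J=e^{-x^2/2}/\sqrt{2\pi}$ and $U=\sqrt2e^{-x^2/4}$. Then $\bar k$ is the rescaled inhibition of that paper.

## 3 Dynamics of Heavy-Tailed CANNs with Synaptic Depression

We state the results here and prove them in Sec. 4. Depression enters mainly through the rate $\omega\ge0$ defined by

$$\omega\left(\omega+\frac1{\tau_d}\right)=\beta.\tag{10}$$

It lies within a factor of two of $\min(\beta\tau_d,\sqrt\beta)$. We call the depression *gradual* when $\omega$ is small. This includes the regime $\tau_d\gg1$ with $\beta\tau_d$ bounded.

### 3.1 The Plateau Behavior

**Theorem 1.** *For each compact interval $K\subset(0,1)$ there are $c_1,C_1>0$ with the following property. Let $J=J_\nu$, $\bar k\in K$, $\tau_d>0$, and*

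$$C_1\nu\le\omega\le c_1.$$

*Then, for every distractor of size $\delta\le c_1$,*

$$\frac1{C_1\omega}\le T\le\frac{C_1}\omega,\qquad\sup_{t\le T}|Z(t)|\le C_1(\delta+\omega).$$

*The same holds if $\bar k$ is any continuous function of time with values in $K$.*

When $\beta\tau_d^2\ll1$, the lifetime is of order $1/(\beta\tau_d)$. For small enough $\nu$, it can therefore exceed $\tau_d$ by any prescribed factor. When $\beta\tau_d^2\gg1$, the lifetime is of order $\beta^{-1/2}$. In that regime the static bumps of [2] are unstable to motion, but the plateau of Theorem 1 keeps its position.

### 3.2 The Limit on the Lifetime

The condition $\omega\ge C_1\nu$ is necessary up to a constant. Slower depression either fails to end the activity or makes the position fragile.

**Theorem 2.** *Fix $\bar k\in(0,1)$. There are $b,\eta_0>0$, and for each $\delta>0$ there is $c_2>0$, such that the following hold.*

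*(a) If $J=J_\nu$ with $\nu$ sufficiently small, $\beta\tau_d\le b\nu$ and $I=0$, then $T=\infty$.*

*(b) If $J=J_\nu$, $\nu\le c_2$ and $\omega\le c_2\nu$, the plateau is not $(\delta,\eta_0)$-faithful.*

*(c) If $J$ is Gaussian and $\omega\le c_2^2$, the plateau is not $(\delta,\eta_0)$-faithful.*

Part (a) includes $\beta=0$, so the shut-off in Theorem 1 is caused by STD. Part (c) is a form of the metastatic instability found in [2], and we include it for comparison.

To state the optimum, consider all $(\beta,\tau_d)$ with $\omega\le c_1$ whose plateau is $(\delta,\eta)$-faithful for every $\bar k\in K$. Each such pair guarantees the undisturbed lifetime $\inf_{\bar k\in K}T$. Let $T^*(\nu)$ be the supremum of these guaranteed lifetimes.

**Theorem 3.** *There is an absolute constant $k_*\in(\frac12,1)$ with the following property. Let $K\subset(0,1)$ be a compact interval containing $[\frac12,k_*]$. Fix a sufficiently small $\eta>0$, and then a sufficiently small $\delta>0$. There are $c,C>0$ such that, for all small $\nu$,*

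$$c/\nu\le T^*(\nu)\le C/\nu.$$

*The lower bound can be attained at every value of $\tau_d$.*

Thus the order of the best guaranteed lifetime is set by the tail of the interaction, whatever the recovery time.

### 3.3 The Phase Diagram

For plateaus much longer than $\tau_d$, the constants can be computed. Write $D=\beta\tau_d$.

**Theorem 4.** *Fix $\bar k\in(0,1)$, and take $J=J_\nu$ and $I=0$. Let $D\to0$, $D\tau_d\to0$ and $\nu/D\to\lambda\in[0,\infty)$. Put*

$$V(\kappa)=\frac{N\bar k^2}{5\pi}\,\frac{1+\sqrt{1-\kappa}}{\kappa^2}-3\lambda\kappa\ln\frac\kappa{\bar k}.$$

*If $V(1)<0$, then eventually $T=\infty$. If $V(1)>0$, then*

$$DT\to\int_{\bar k}^1\frac{d\kappa}{V(\kappa)}.$$

In this limit, the boundary between persistent activity and the plateau is

$$\beta\tau_d=\frac{15\pi\nu}N\,\frac{\ln(1/\bar k)}{\bar k^2}.$$

Far from the boundary, where $\lambda=0$, the integral is elementary:

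$$T\sim\frac{5\pi}{N\bar k^2\beta\tau_d}\left[\frac{1-\bar k^2}2-\frac23(1-\bar k)^{3/2}+\frac25(1-\bar k)^{5/2}\right].$$

## 4 Analysis

We reduce Eqs. (1) and (2) to equations for the height, width and position, with bounds on the errors. Fix $k_1\in(0,1)$, allow $\bar k(t)\in[k_1,1]$, and set $\ell_1=3\ln(4/k_1)$. All widths below satisfy $-1\le\ell\le\ell_1+1$. Unless stated otherwise, the positive constants $c,C$ depend only on $k_1$.

For $j\in\{0,\ell,z\}$, write $P_jf=\langle f,e_j\rangle/\langle e_j,e_j\rangle$, and let $\Pi_\zeta f=\sum_j(P_jf)e_j$. The functions $U_\zeta$ and the operators $L_\zeta,\Pi_\zeta$ depend smoothly on $\zeta$, since each derivative of $U_\zeta$ in $\zeta$ is bounded by a multiple of $U_\zeta$.

### 4.1 The Forces on the Bump

Two forces act on $\zeta$. One comes from $J_\nu-W$. The other comes from the depression left by an earlier bump $\zeta'=(\ell',z')$, and is described by

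$$H_j(\zeta,\zeta')=-P_j\big(W*(U_{\zeta'}^2U_\zeta^2)\big),\qquad j=\ell,z.$$

**Lemma 1.** *(i) For small $\nu$, we have $[J_\nu-W]\le C\nu$ and*

$$P_\ell\big((J_\nu-W)*U_\zeta^2\big)=-3\nu\ell+O(\nu^2),\qquad P_z\big((J_\nu-W)*U_\zeta^2\big)=0.$$

*(ii) There is $\eta_1\in(0,\frac12]$ such that, for $|z|,|z'|\le\eta_1$,*

$$c\le H_\ell\le C,\qquad H_z=(z-z')\,h(\zeta,\zeta'),\qquad c\le h\le C.$$

*Moreover, $H_\ell(\zeta,\zeta)=\frac{3N}{10\pi}e^{-2\ell/3}$.*

*Proof.* (i) With $y=\ln|x/a|$, we have $J_\nu=We^{-2\psi/3}$, where $\psi=(e^{\nu y}-1-\nu y)/\nu\ge0$. Taylor's theorem gives

$$\left|J_\nu-W+\tfrac\nu3y^2W\right|\le C\nu^2(|y|^3+y^4)e^{2\nu|y|}W.$$

For $\nu\le1/24$, the right side is $O(\nu^2)$ in the norm $[\cdot]$. This also gives the first bound.

For any even kernel $F$,

$$\langle F*U_\zeta^2,e_\ell\rangle=\tfrac14\,\partial_\ell\int U_\zeta^2\,(F*U_\zeta^2)\,dx.$$

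Take $F=y^2W$. By scaling, Eq. (6) and $\int U^3dx=\pi$, the integral equals $\pi\ell^2$ plus a constant. Since $\langle e_\ell,e_\ell\rangle=\pi/18$, we get $P_\ell(F*U_\zeta^2)=9\ell$. This proves the formula for $P_\ell$. The component $P_z$ vanishes by parity.

(ii) Since $W*(U_\zeta e_j)=e_j/2$,

$$H_j=-\frac1{6\langle e_j,e_j\rangle}\,\partial_j\int U_\zeta^3U_{\zeta'}^2\,dx.$$

In particular, $H_\ell=\frac3{2\pi}\int_{-\pi}^\pi U_{\zeta'}^2\cos\theta\,d\theta$. At $z=z'$ this is positive, because $U_{\zeta'}^2$ decreases strictly in $|\theta|$.

Also at $z=z'$, parity gives $H_z=0$, and

$$\partial_zH_z=\frac1{6\langle e_z,e_z\rangle}\int\partial_x(U_\zeta^3)\,\partial_x(U_{\zeta'}^2)\,dx>0.$$

Compactness in $(\ell,\ell')$ gives $\eta_1$ and the stated bounds.

Finally, $\int(1+x^2)^{-5/3}dx=N/4$ and $\int(1+x^2)^{-8/3}dx=7N/40$. Hence $\int U^5\cos\theta\,dx=N/10$, which gives $H_\ell(\zeta,\zeta)$. ∎

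### 4.2 The Reduced Equations

We write

$$u=A(U_\zeta+\phi),\qquad\Pi_\zeta\phi=0.$$

The modes $e_j$ are orthogonal, so the implicit function theorem gives smooth coordinates $(A,\zeta,\phi)$ while $\phi$ is small. Initially $A=2$, $\zeta=0$ and $\phi=0$. Until an input is applied, reflection symmetry gives $z=0$.

Let $T'$ be the first time at which $t=T$, $\ell=-1$ or $|z|=\eta_1$. Put $g=G(A,\kappa)$, with $G$ and $\kappa$ as in Eq. (9). The history of depression is recorded by

$$m(t)=\beta\tau_d(1-e^{-t/\tau_d}),\qquad d\mu_t(s)=\beta e^{-(t-s)/\tau_d}g(s)A(s)\,ds\quad(0\le s\le t).$$

**Lemma 2.** *Let $0<t_1\le\infty$ and $\sigma=\nu+m(t_1)$. Let $I$ have size $\delta$, and suppose $\sigma+\delta\le c$. Then the decomposition exists up to time $\min(t_1,T')$. Up to that time,*

$$\ell\le\ell_1+1,\qquad c\le A,g\le C,\qquad\|\phi\|+|Z-z|\le C(\sigma+\delta),$$

*and*

$$\dot A/A=g-1+O(\sigma+\delta+\|I\|),\tag{11}$$

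$$\dot\ell=g\left[\int H_\ell(\zeta(t),\zeta(s))\,d\mu_t(s)-3\nu\ell\right]+\frac{P_\ell I}A+E_\ell,\tag{12}$$

$$\dot z=g\int H_z(\zeta(t),\zeta(s))\,d\mu_t(s)+\frac{P_zI}A+E_z.\tag{13}$$

*The mass of $\mu_t$ lies between $cm(t)$ and $Cm(t)$. On every subinterval $[t',t'']$,*

$$\int_{t'}^{t''}(|E_\ell|+|E_z|)\,dt\le C\left[(t''-t')\sigma^2+\delta(\delta+\sigma)\right].\tag{14}$$

*Proof.* Assume provisionally that $A\le24/k_1$, that $\ell\le\ell_1+1$, and that $\|\phi\|$ is below a small fixed constant. We will show that none of these bounds is reached. Since $\|u\|\ge\vartheta$, we also have $A\ge c$.

*The exact equation.* Let $v=U_\zeta+\phi$ and $q=1-p$. Then $r=\tilde gAv^2$, where

$$\tilde g=\frac A{1+kA^2\|v\|_2^2}=g+O(\|\phi\|).$$

Eq. (2) gives

$$q(t)=\beta\int_0^te^{-(t-s)/\tau_d}(1-q)\,\tilde gAv^2\,ds,\tag{15}$$

so $\|q\|_\infty\le Cm(t)$. With $\alpha=\dot A/A+1-\tilde g$, Eq. (1) becomes

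$$\alpha v+\dot\ell e_\ell+\dot ze_z+\dot\phi=\tilde g\,(L_\zeta\phi-\phi+f+\mathcal N)+I/A,\tag{16}$$

where

$$f=(J_\nu-W)*U_\zeta^2-W*(qU_\zeta^2).$$

By Eq. (3), $\|f\|\le C\sigma$, and the remainder satisfies $\|\mathcal N\|\le C(\sigma+\|\phi\|)^2$.

Apply $\Pi_\zeta$ to Eq. (16). It commutes with $L_\zeta$, and differentiating $\Pi_\zeta\phi=0$ gives $\|\Pi_\zeta\dot\phi\|\le C|\dot\zeta|\|\phi\|$. Absorbing this small term, we find

$$|\alpha|+|\dot\zeta|\le C(\sigma+\|\phi\|^2+\|I\|).\tag{17}$$

*The remaining modes.* The operator $L_\zeta$ is compact on $X$. Indeed, by Eq. (3) it is a norm limit of operators in which $W$ and $U_\zeta$ are replaced by smooth functions of compact support.

Let $M_\zeta=L_\zeta(1-\Pi_\zeta)$. Its nonzero spectrum consists of eigenvalues, so Eq. (7) shows that its spectral radius is $4/5$. The operators $M_\zeta$ are conjugate under translations and bounded dilations. Hence a single integer $n$ satisfies $\|M_\zeta^n\|\le(9/10)^n$ for all $\zeta$ considered. Define

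$$\|\phi\|_\zeta=\sum_{i=0}^{n-1}(10/9)^i\,\|M_\zeta^i\phi\|.$$

This norm is uniformly equivalent to $\|\cdot\|$ and Lipschitz in $\zeta$. It satisfies $\|M_\zeta\phi\|_\zeta\le\frac9{10}\|\phi\|_\zeta$. Eqs. (16) and (17) therefore give, almost everywhere,

$$\frac d{dt}\|\phi\|_\zeta\le-\frac{\tilde g}{10}\|\phi\|_\zeta+C(\sigma+\|\phi\|^2+\|I\|).$$

The quadratic term can be absorbed, so

$$\|\phi(t)\|\le C(\sigma+Y(t)),\qquad Y(t)=\int_0^te^{-c(t-s)}\|I(s)\|\,ds.\tag{18}$$

Here $Y\le\delta$ and $\int Y\,dt\le C\delta$. This proves the bound on $\phi$ and Eq. (11). It also bounds $|Z-z|$, because $\|v^2-U_\zeta^2\|_1\le C\|\phi\|$ and $U_\zeta^2\ge c$ near $z$.

*The other provisional bounds.* For $A\ge12/k_1$ we have $g\le4/(\kappa A)\le\frac12$. By Eq. (11), $A$ cannot reach $24/k_1$.

By Eq. (17), a passage from $\ell_1$ to $\ell_1+1$ takes time at least $c/(\sigma+\delta)$. During it $\kappa\ge4$, so $g\le\frac12$. Eq. (11) would then drive $A$ below its lower bound. Thus $\ell$ cannot reach $\ell_1+1$.

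*The errors.* By Eqs. (15) and (18),

$$\Big\|q(t)-\int U_{\zeta(s)}^2\,d\mu_t(s)\Big\|_\infty\le C\int(\sigma+Y(s))\,d\mu_t(s).$$

Apply $P_\ell$ and $P_z$ to Eq. (16), and use Lemma 1. This gives Eqs. (12) and (13) with

$$|E_j|\le C\left[(\sigma+Y)^2+(\sigma+Y)\|I\|+\int Y(s)\,d\mu_t(s)\right].$$

By Fubini's theorem, the time integral of the last term is at most $Cm(t_1)\delta$. Eq. (14) follows. ∎

We will use two consequences. Both hold within the time range of Lemma 2, when $\sigma+\delta$ is small in terms of the number $\kappa_0$ below.

**Survival.** If $\kappa\le\kappa_0<1$ on $[0,t]$, then $t<T$. To see this, choose $A_0\in(1,2)$ such that $G(A,\kappa_0)>1$ on $[A_0,2]$. By Eq. (11), $\ln A$ can lose at most $C\delta$ inside this band, so $A\ge A_0$. Also $\|U_\zeta\|\ge4\vartheta$, by Eq. (3) and $U_\zeta=W*U_\zeta^2$. Hence $\|u\|>\vartheta$.

**Collapse.** The inequality $\kappa\ge\kappa_0>1$ cannot hold throughout an interval longer than a constant $C(\kappa_0)$. This follows from Eq. (11), $g\le\kappa_0^{-1/2}$ and $c\le A\le C$.

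### 4.3 The Plateau Behavior

*Proof of Theorem 1.* Take $k_1=\min K$. For $x\ge0$ we have $x/(1+x)\le1-e^{-x}\le2x/(1+x)$. By Eq. (10),

$$\frac{\beta t}{1+t/\tau_d}=\omega\,\frac{\omega t+t/\tau_d}{1+t/\tau_d}.$$

Together these give, for every $\tau_d$,

$$\omega\min(1,\omega t)\le m(t)\le2\omega\max(1,\omega t).\tag{19}$$

Apply Lemma 2 with $t_1=S/\omega$, where $S>1$. We may assume $\nu\le\omega$, so that $\sigma\le3S\omega$. Integrating Eq. (12) gives, for $t\le\min(t_1,T')$,

$$\ell(t)\ge c(\omega t-1)_+-C\left(S\nu/\omega+S^3\omega+\delta\right).$$

First choose $S$ with $c(S-1)>\ell_1+2$. Then take $\nu/\omega$, $\omega$ and $\delta$ so small that Lemma 2 applies and the subtracted term is below $\frac12$. The width never reaches $\ell=-1$. Moreover $T'<t_1$, since otherwise $\ell(t_1)>\ell_1+1$.

Next let $\bar z(t)=\max_{s\le t}|z(s)|$. Eq. (13) gives

$$\bar z(t)\le C(\delta+S^3\omega)+C\int_0^tm(s)\bar z(s)\,ds.$$

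By Eq. (19), $\int_0^{t_1}m\,dt\le2S^2$, however long the plateau is. Gronwall's inequality yields

$$\bar z\le C(\delta+S^3\omega)e^{CS^2}.$$

This is less than $\eta_1$ when $c_1$ is small. Hence $T=T'<S/\omega$, and the bound on $Z$ follows.

Finally, Eq. (12) gives $\ell(t)\le C(\omega t+\omega+\delta)$ for $t\le\min(T,1/\omega)$. So there is $c_K>0$ such that $\kappa\le(1+\max K)/2$ for $t\le\min(T,c_K/\omega)$. Survival gives $T>c_K/\omega$. No derivative of $\bar k$ was used, so it may vary in time. ∎

For this proof, the term $3\nu\ell$ in Eq. (12) only needed to be $O(\nu)$. Theorem 1 therefore extends to every even $J\in X$ with $[J-W]\le\nu$. This class includes smooth interactions of compact support.

### 4.4 The Limit on the Lifetime

*Proof of Theorem 2.* Take $k_1=\bar k$. Suppose first that $m(t_1)\le b\nu$, with $b\le1$. Then $\sigma\le2\nu$, and Eq. (12) reads

$$\dot\ell=-3g\nu\ell+O(b\nu)+P_\ell I/A+E_\ell.$$

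On each interval of length $1/\nu$, the first term contracts by a fixed factor. The other terms have absolute integral at most $C(b+\nu+\delta)$. Thus $|\ell|\le C(b+\nu+\delta)$.

Fix $b$ so small that, for small $\nu$ and $\delta$, this implies $\ell>-1$ and $\kappa\le(1+\bar k)/2$. By survival,

$$m(t_1)\le b\nu\ \text{ and }\ T'<t_1\quad\Longrightarrow\quad|z(T')|=\eta_1\ \text{ and }\ T'<T.\tag{20}$$

(a) Here we may take $t_1=\infty$, and $z=0$ by symmetry. Eq. (20) gives $T'=T=\infty$.

(b) It suffices to treat small $\delta$. By (a) we may assume $\beta\tau_d>b\nu$. Take $c_2\le b/2$. Since $\beta\tau_d=\omega^2\tau_d+\omega$, we get $\omega^2\tau_d>b\nu/2\ge\omega$. Therefore

$$1/\tau_d<\omega\le c_2\nu,\qquad\beta\le2c_2^2\nu^2.$$

Define $t_0$ by $m(t_0)=b\nu/2$, and put $t_1=t_0+S/\nu$ with $S>1$. If $c_2$ is small in terms of $S$, then $m(t_1)\le b\nu$ and $t_1-t_0\le\tau_d$.

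Apply the input $I=\frac\delta2\,1_{[1,2]}(x)$ during $[t_0,t_0+1]$, and no input at other times. It has size $\delta$. While it is on, $P_zI/A\ge c\delta$, because $e_z>0$ for $x>z$.

Suppose that $T'\ge t_1$. For $t\in[t_0,t_1]$, split the integral in Eq. (13) at $s=t_0$. The earlier part has $z(s)=0$ and mass at least $cb\nu$. The later part has mass at most $C\beta S/\nu\le Cc_2^2S\nu$. Lemma 1 and Eq. (14) give

$$\dot z=\Lambda(t)z+P_zI/A+E,\qquad cb\nu\le\Lambda\le C\nu,$$

$$\int_{t_0}^{t_1}|E|\,dt\le C\left(\delta^2+\delta\nu+S\nu+c_2^2S^2\right).$$

By variation of constants,

$$z(t_1)\exp\Big(-\int_{t_0}^{t_1}\Lambda\,dt\Big)\ge c\delta-C\left(\delta^2+\delta\nu+S\nu+c_2^2S^2\right).$$

Take $\delta$ so small that $C\delta^2\le c\delta/4$. Next choose $S$ with $\frac12c\delta e^{cbS}>\eta_1$. Finally choose $c_2$ so small that the right side is at least $c\delta/2$. Then $z(t_1)>\eta_1$, a contradiction.

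So $T'<t_1$. By Eq. (20), the bump is still active at $T'$, and

$$|Z(T')|\ge\eta_1-C(\nu+\delta)>\eta_1/2.$$

We take $\eta_0=\eta_1/2$.

(c) For the Gaussian network there is no neutral width mode. Set $\ell=0$ and let $\Pi_\zeta$ project onto $e_0$ and $e_z$. At $z=0$, completing the square gives

$$L_0(U\chi)(x)=2U(x)\,\mathbb E\,\chi\big(x/2+\xi/\sqrt2\big),$$

where $\xi$ is a standard normal variable. By Mehler's formula, the eigenvalues are $2^{1-n}$ for $n\ge0$, with a complete Hermite system of eigenfunctions (see also [14]). So $M_\zeta$ has spectral radius $\frac12$.

The proof of the bounds on $H_z$ used only that the bump is smooth, even and decreasing in $|x|$, and that $L_\zeta e_z=e_z$. Lemma 2 thus holds with Eq. (12) omitted. Since $J=W$, the number $\nu$ is now a free small parameter. Eq. (20) holds because $\kappa=\bar k$. The arguments for (a) and (b), with $\nu=c_2$, prove (c). We use the smaller of the constants $\eta_0$ and $c_2$ from the two cases. ∎

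*Proof of Theorem 3.* Given $\tau_d$, choose $\beta$ so that $\omega=C_1\nu$. For $\delta\le\min(c_1,\eta/(2C_1))$ and small $\nu$, Theorem 1 gives a faithful plateau throughout $K$, with $T\ge1/(C_1^2\nu)$.

For the upper bound, take $b,\eta_0,c_2$ from Theorem 2 at $\bar k=\frac12$, and let $\eta\le\eta_0$. Faithfulness at $\bar k=\frac12$ forces

$$\beta\tau_d>b\nu,\qquad\omega>c_2\nu.$$

If $\omega\ge C_1\nu$, Theorem 1 already gives $T\le1/\nu$. Suppose therefore that $\omega<C_1\nu$. Since $\beta\ge\omega^2$,

$$m(t)\ge\tfrac12\min(\beta t,\beta\tau_d)\ge\frac{b\nu}2\qquad\text{for }t\ge t_0:=\frac b{c_2^2\nu}.$$

Use Lemma 2 with $k_1=\frac12$ and $I=0$. Its constants are then absolute, so $\int H_\ell\,d\mu_t\ge c_0m(t)$ with an absolute $c_0$. Define

$$\ell_0=\min(1,c_0b/12),\qquad k_*=e^{-\ell_0/12}.$$

Take $\bar k=k_*$ and $t_1=t_0+S/\nu$, and suppose that $T\ge t_1$. For fixed $S$, Eq. (19) gives $\sigma=O(\nu)$. The total error in Eq. (14) is therefore $O(\nu)$.

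When $\ell\le0$, Eq. (12) gives $\dot\ell\ge E_\ell$. Hence $\ell\ge-O(\nu)$, and since $z=0$ we have $T'\ge t_1$. When $t\ge t_0$ and $\ell\le\ell_0$, Eq. (12) gives

$$\dot\ell\ge gc_0b\nu/4+E_\ell.$$

For a large fixed $S$ and small $\nu$, it follows that $\ell\ge\ell_0/2$ throughout $[t_0+S/(2\nu),t_1]$. On this interval $\kappa\ge e^{\ell_0/12}>1$, which contradicts collapse. Thus $T<t_1=O(1/\nu)$ at $\bar k=k_*\in K$. ∎

### 4.5 The Phase Diagram

*Proof of Theorem 4.* Apply Lemma 2 with $k_1=\bar k$, $t_1=\infty$ and $\delta=0$. Then $z=0$, $\sigma=O(D)$, $\dot\ell=O(D)$ and $E_\ell=O(D^2)$.

Replacing $\zeta(s)$ by $\zeta(t)$ in Eq. (12) makes an error of order

$$D\int_0^t(t-s)\,\beta e^{-(t-s)/\tau_d}\,ds\le D^2\tau_d=o(D).$$

The value of $H_\ell(\zeta,\zeta)$ in Lemma 1 now gives

$$\dot\kappa=Dg\left[\frac{N\bar k^2}{10\pi}\frac R\kappa-3\lambda\kappa\ln\frac\kappa{\bar k}+o(1)\right],\tag{21}$$

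where $R(t)=\tau_d^{-1}\int_0^te^{-(t-s)/\tau_d}gA\,ds$. Choose a time $t_*$ with $1+\tau_d\ll t_*\ll1/D$. Over such a time, $\kappa$ changes by $o(1)$. Fix a small $\epsilon>0$.

*The slow stage.* Consider the times before $\kappa$ first reaches $1-\epsilon$. The survival argument keeps $A$ a fixed distance above $A_-(\kappa)$. Also

$$G-1=-\frac{\kappa(A-A_-)(A-A_+)}{4+\kappa A^2}.$$

Eq. (11) and $\dot\kappa=O(D)$ therefore give $|A-A_+(\kappa)|\le C_\epsilon(e^{-c_\epsilon t}+D)$. For $t\ge2t_*$ we obtain $g=1+o(1)$ and $R=A_+(\kappa)+o(1)$. Hence, uniformly in time,

$$\dot\kappa=D\,[V(\kappa)+o(1)].$$

The function $V$ is positive for $\kappa\le\bar k$, so $\ell$ never reaches $-1$. It is strictly decreasing on $[\bar k,1]$.

If $V(1)<0$, choose $\epsilon$ with $V(1-\epsilon)<0$. Then $\kappa$ never reaches $1-\epsilon$, and survival gives $T=\infty$.

If $V(1)>0$, then $\kappa$ reaches $1-\epsilon$ at a time $t_\epsilon<T$, and

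$$Dt_\epsilon\to\int_{\bar k}^{1-\epsilon}\frac{d\kappa}{V(\kappa)}.$$

*The final stage.* For $\kappa\ge1-2\epsilon$, the roots $A_\pm$, if they exist, lie within $3\sqrt\epsilon$ of 2. Hence

$$G-1\le-c_\epsilon\qquad\text{when }\kappa\ge1-2\epsilon\text{ and }|A-2|\ge4\sqrt\epsilon.\tag{22}$$

Follow the solution from $t_\epsilon$ for as long as $1-2\epsilon<\kappa<1+\epsilon$ and $A>2-4\sqrt\epsilon$. By Eq. (22), $A$ stays below $2+4\sqrt\epsilon$. Thus $g=1+O(\sqrt\epsilon)$ and $R=2+O(\sqrt\epsilon)$, and Eq. (21) gives $\dot\kappa\ge DV(1)/2$.

This stage therefore lasts at most $4\epsilon/(DV(1))$. It ends with $\kappa=1+\epsilon$ or with $A=2-4\sqrt\epsilon$. In the first case collapse applies. In the second, Eq. (22) drives $A$ down at a fixed rate. Either way $T$ is reached within a further time $t_*=o(1/D)$. Letting $\epsilon\to0$ completes the proof. ∎

## 5 Conclusions and Discussions

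We have shown that the plateau of [2] need not be confined to marginal inhibition or to the time scale $\tau_d$. With a sufficiently heavy-tailed interaction, gradual depression widens the bump until inhibition extinguishes it. The stored position survives weak distractors, and the inhibition may fluctuate over a wide range. For the interactions $\exp(-|x|^\nu)$ with small $\nu$ and a wide enough range of inhibition, the best lifetime that gradual depression can guarantee is of order $\tau_s/\nu$.

The mechanism has an observable signature. In the limit of Theorem 4, the activity profile broadens by the factor $\bar k^{-3}$ before it disappears. Meanwhile the total firing rate is asymptotically $2N(1+\sqrt{1-\kappa})/\bar k$, so it loses less than half of its value before the final collapse. The memory loses sharpness well before it loses activity.

The tolerance to $k$, $\beta$ and $\tau_d$ comes with a requirement on the interaction. Our construction of a lifetime $T$ uses an interaction within $O(\tau_s/T)$ of the power law $W$. Theorem 2 shows that deviations of a larger order can destroy faithfulness. The results are asymptotic in $\nu$, and we have not estimated the constants at physiological parameters.

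The upper bound of Theorem 3 covers the family (5) with gradual depression. It leaves open what arbitrary interactions or rapid depression can achieve. Sustained noise, and the addition of facilitation, also remain to be studied.
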